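# Compress-and-Estimate Coding of a Vector Gaussian Source: A Short Proof of the Upper Bound on the Gap and a Corrected Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard Gaussian vector is observed through $L$ linear measurements in white Gaussian noise, and the measurements are compressed at rate $R$. Song, Rini, Kipnis and Goldsmith bounded the excess quadratic distortion of compress-and-estimate (CE) coding over optimal coding by an explicit multiple of $2^{-2R/L}$. We prove this bound in a few lines, for all rates and with a constant that is never larger. The proof does not evaluate the optimal distortion. We also recover their low-rate condition for the optimality of CE coding. Their lower bound on the gap is false in the stated generality. We determine exactly the spectra for which it holds on the whole stated range of rates, prove it there by moving rate between two components, and give a corrected bound for the other spectra.

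## I. Introduction

In remote source coding, an encoder sees a noisy version of the signal that the decoder wants. Under quadratic distortion, the best encoder compresses its estimate of that signal, which requires a model of how the observations arise. A compress-and-estimate (CE) encoder uses no such model. It describes the observations as accurately as the rate allows and leaves the estimation to the decoder. This paper concerns the resulting loss when the signal is a Gaussian vector and the observations are linear.

### Previous Work

Remote source coding goes back to Dobrushin and Tsybakov [2]. The splitting of its quadratic distortion into an estimation term and a compression term is classical [2], [3]. Kipnis, Rini and Goldsmith introduced and analyzed the CE scheme [4], [5]. Our Prop. 1 is a routine consequence of the splitting. Its CE formula appears for a scalar source in [5, proof of Prop. 6.3], and the splitting is applied to CE coding of a random walk in [6]. Minimizing a weighted sum of component distortions under a rate constraint is also standard; see, e.g., [7].

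The vector problem was treated by Song, Rini, Kipnis and Goldsmith [1], whose proofs of the gap bounds are the only ones we know. They compute both distortions piecewise, according to the number of components that receive positive rate. They then compare the formulas using a reverse arithmetic–geometric mean (AM-GM) inequality [8] for the upper bound and a refined AM-GM inequality [9] for the lower bound.

### Contributions

We prove the upper bound [1, Th. III.4] at full strength, with its prefactor $L$ reduced to the rank of the measurement matrix. The observation behind the proof is that the same bound holds against a decoder that sees the *uncompressed* measurements. Hence neither the optimal scheme, nor the piecewise formulas, nor a reverse AM-GM inequality is needed.

For $L\ge2$, we show that the lower bound [1, Th. III.5] holds as stated if and only if $\lambda_1=\lambda_2$ or $\lambda_1\lambda_2\ge\sigma^4$. Here $\lambda_1,\lambda_2$ are the two largest eigenvalues of the covariance of the noiseless measurements, and $\sigma^2$ is the noise variance. In the remaining cases it holds after multiplication by an explicit factor that tends to one as $R\to\infty$. The argument changes two numbers while keeping their product fixed, as in the classical smoothing proof of the AM-GM inequality [10, Ch. II].

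### Paper Organization

Sec. II defines the two schemes, Sec. III contains the results, and Sec. IV concludes. The upper bound is proved completely in the body, and uses only (4), Prop. 1 and the definition (1). Two auxiliary proofs are in the appendices.

### Notation

Logarithms are to base 2. Let $\mathbf C\ne\mathbf 0$ be a covariance matrix whose positive eigenvalues are $v_1\ge\dots\ge v_n$. For $R\ge0$, its *water level* $\theta(\mathbf C,R)$ is the solution $\theta\in(0,v_1]$ of

$$\prod_{l=1}^{n}\min\{1,\theta/v_l\}=2^{-2R}.\tag{1}$$

The left side is continuous and strictly increasing from $0$ to $1$ on this interval. The level is therefore unique, and is continuous and strictly decreasing in $R$.

Put $R_k(\mathbf C)=\frac12\sum_{l\le k}\log(v_l/v_k)$ for $k\le n$. For $k>n$, put $R_k(\mathbf C)=\infty$ and $v_k=0$. Then

$$R\le R_k(\mathbf C)\iff\theta(\mathbf C,R)\ge v_k.\tag{2}$$

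## II. System Model

As in [1], the two schemes are compared through their single-letter distortion-rate functions. Let

$$\mathbf Y=\mathbf A\mathbf X+\mathbf Z,$$

where $\mathbf X\sim\mathcal N(\mathbf 0,\mathbf I_M)$ and $\mathbf Z\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_L)$ are independent, $\sigma^2>0$, and $\mathbf A\in\mathbb R^{L\times M}$ has rank $r=\min\{L,M\}$. Let $\lambda_1\ge\dots\ge\lambda_L\ge0$ be the eigenvalues of $\mathbf A\mathbf A^T$, and set

$$s_l=\lambda_l+\sigma^2,\qquad c_l=\frac{\lambda_l}{(\lambda_l+\sigma^2)^2}.$$

An orthogonal change of coordinates for $\mathbf Y$ preserves distances, mutual information and the law of the noise. We may therefore assume that $\mathbf A\mathbf A^T=\operatorname{diag}(\lambda_l)$, so that $\mathbf Y$ has covariance $\mathbf\Sigma_Y=\operatorname{diag}(s_l)$. The matrix $\mathbf B=\mathbf A^T\mathbf\Sigma_Y^{-1}$ then satisfies

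$$\mathbf B^T\mathbf B=\operatorname{diag}(c_l).\tag{3}$$

The vector $\mathbf X-\mathbf B\mathbf Y$ is jointly Gaussian with $\mathbf Y$ and uncorrelated with it, hence independent of it. For any Markov chain $\mathbf X-\mathbf Y-\widehat{\mathbf X}$, it is thus independent of $(\mathbf Y,\widehat{\mathbf X})$. This gives the classical splitting

$$\frac1M\mathbb E\|\mathbf X-\widehat{\mathbf X}\|^2=D_0+\frac1M\mathbb E\|\mathbf B\mathbf Y-\widehat{\mathbf X}\|^2,\tag{4}$$

where $D_0=\frac1M\mathbb E\|\mathbf X-\mathbf B\mathbf Y\|^2$ is the least distortion without compression.

### Indirect Source Coding

The optimal distortion $D_{X|Y}(R)$ is the infimum of (4) subject to $I(\mathbf Y;\widehat{\mathbf X})\le R$. In particular,

$$D_{X|Y}(R)\ge D_0.\tag{5}$$

Following [1], we write $\mathbf\Sigma_{X|Y}=\mathbf B\mathbf\Sigma_Y\mathbf B^T$ for the covariance of $\mathbf B\mathbf Y$. Its positive eigenvalues are those of $\mathbf\Sigma_Y\mathbf B^T\mathbf B$. In nonincreasing order, they are $c_ls_l=\lambda_l/(\lambda_l+\sigma^2)$ for $l\le r$.

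### Compress-and-Estimate Vector Source Coding

Call $\mathbf d=(d_1,\dots,d_L)$ an *allocation of rate $R$* if

$$0<d_l\le s_l\ \text{ for all } l,\qquad\prod_{l=1}^L\frac{d_l}{s_l}=2^{-2R}.$$

It defines the backward channel $\mathbf Y=\widehat{\mathbf Y}+\mathbf N$, where $\widehat{\mathbf Y}\sim\mathcal N(\mathbf 0,\operatorname{diag}(s_l-d_l))$ and $\mathbf N\sim\mathcal N(\mathbf 0,\operatorname{diag}(d_l))$ are independent, and $\mathbf X-\mathbf Y-\widehat{\mathbf Y}$ is a Markov chain. This channel has $I(\mathbf Y;\widehat{\mathbf Y})=h(\mathbf Y)-h(\mathbf N)=R$.

The CE scheme uses the reverse water-filling allocation

$$d_l=\min\{s_l,\theta\},\qquad\theta=\theta(\mathbf\Sigma_Y,R).$$

Its distortion $D_{CE}(R)$ is the minimum of (4) over functions $\widehat{\mathbf X}$ of the resulting $\widehat{\mathbf Y}$. From now on, $\theta$ denotes this water level, and (1) is used with $v_l=s_l$ and $n=L$ unless stated otherwise.

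## III. Main Result

We study the gap $G(R)=D_{CE}(R)-D_{X|Y}(R)$. We first give a condition under which it vanishes, then bound it from both sides, and finally work out a two-dimensional example.

### A. Conditions for Equality

The distortion of an allocation is an affine function of that allocation.

**Proposition 1.** *For every $R\ge0$ and every allocation $\mathbf d$ of rate $R$,*

$$D_{X|Y}(R)\le D_0+\frac1M\sum_{l=1}^Lc_ld_l.\tag{6}$$

*Moreover,*

$$D_{CE}(R)=D_0+\frac1M\sum_{l=1}^Lc_l\min\{s_l,\theta\}.\tag{7}$$

*In particular, $G(R)\ge0$.*

*Proof.* By (4), the best function of $\widehat{\mathbf Y}$ is $\mathbb E[\mathbf B\mathbf Y\mid\widehat{\mathbf Y}]=\mathbf B\widehat{\mathbf Y}$. It leaves the error $\mathbf B\mathbf N$ in the last term of (4), and $\mathbb E\|\mathbf B\mathbf N\|^2=\sum_lc_ld_l$ by (3). For the CE allocation this is (7). Since $I(\mathbf Y;\mathbf B\widehat{\mathbf Y})\le R$, it also gives (6). ∎

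The next statement, taken with the largest admissible $k$, is [1, Prop. III.3]. It is proved in Appendix A.

**Proposition 2.** *If $c_1=\dots=c_k$ and $0\le R\le\min\{R_{k+1}(\mathbf\Sigma_Y),R_{k+1}(\mathbf\Sigma_{X|Y})\}$, then $G(R)=0$.*

*Discussion.* The CE encoder minimizes $\sum_ld_l$, whereas the decoder pays $\sum_lc_ld_l$. Nothing is lost while both schemes spend their rate on components of the same weight $c_l$. When two compressed components have different weights, it pays to move rate to the heavier one.

### B. Performance Gap

Since $r\le L$, the following theorem contains [1, Th. III.4].

**Theorem 3.** *For every $R\ge0$,*

$$G(R)\le D_{CE}(R)-D_0\le\frac rM\,\frac{\lambda_1+\sigma^2}{4\sigma^2}\,2^{-2R/L}.\tag{8}$$

*Proof.* Each of the $L$ factors in (1) is at least $\theta/s_1$, so $\theta\le s_12^{-2R/L}$. Only $r$ of the weights $c_l$ are nonzero, and each is at most $1/(4\sigma^2)$ because $(\lambda_l+\sigma^2)^2\ge4\lambda_l\sigma^2$. By (5) and (7),

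$$G(R)\le D_{CE}(R)-D_0\le\frac\theta M\sum_{l=1}^Lc_l\le\frac rM\,\frac{s_1}{4\sigma^2}\,2^{-2R/L}.\qquad∎$$

The proof applies whether or not the two schemes compress the same number of components. The identity that starts the calculation in [1, App. D] presumes that they do. For example, its right side vanishes whenever CE compresses a single component, although the gap can then be positive [1, Eq. (25)].

We turn to lower bounds. Let $L\ge2$, and write

$$R_2=R_2(\mathbf\Sigma_Y)=\frac12\log\frac{s_1}{s_2},\qquad\Delta=(\sqrt{c_1}-\sqrt{c_2})^2,\qquad\Gamma(R)=\frac{s_L\Delta}{M}\,2^{-2R/L}.$$

The assertion of [1, Th. III.5] is that $G(R)\ge\Gamma(R)$ for all $R>R_2$. Its validity depends on the sign of

$$c_2-c_1=\frac{(\lambda_1-\lambda_2)(\lambda_1\lambda_2-\sigma^4)}{s_1^2s_2^2}.$$

**Theorem 4.** *Let $L\ge2$ and $c_1\le c_2$. Then $G(R)\ge\Gamma(R)$ for every $R>R_2$.*

*Proof.* By (2), $\theta<s_2$, so the CE allocation has $d_1=d_2=\theta$. Put

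$$t=\sqrt{\frac{c_2}{c_1}}=\frac{s_1}{s_2}\sqrt{\frac{\lambda_2}{\lambda_1}}\in\Big[1,\frac{s_1}{s_2}\Big].$$

Then $t\theta\le s_1$ and $\theta/t\le s_2$. Replacing $(d_1,d_2)$ by $(t\theta,\theta/t)$ therefore gives another allocation of rate $R$. Subtracting (6) for this allocation from (7) yields

$$MG(R)\ge\theta\,(c_1+c_2-tc_1-c_2/t)=\theta\Delta.$$

Each factor in (1) is at most $\theta/s_L$, so $\theta\ge s_L2^{-2R/L}$. ∎

For every other spectrum, the asserted bound fails just above the threshold, but its exponent remains correct.

**Theorem 5.** *Let $L\ge2$ and $c_1>c_2$.*

*(a) There is an $\varepsilon>0$ such that $G(R)<\Gamma(R)$ for $R_2<R<R_2+\varepsilon$.*

*(b) For every $R>R_2$,*

$$G(R)\ge\big(1-2^{-2(R-R_2)/L}\big)\,\Gamma(R).$$

*Moreover, $G(R)\ge\Gamma(R)$ for all sufficiently large $R$.*

The proof is in Appendix B. The difference from Th. 4 is that rate must now be taken from the second component, which has almost none when $R$ is close to $R_2$.

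### C. Two Observations, Two Sources Example

The numerical example in [1] has $\lambda_1=20$, $\lambda_2=1/2$ and $\sigma^2=1$, so it falls under Th. 4. For an instance of Th. 5(a), take $\mathbf A=\operatorname{diag}(1,\frac13)$ and $\sigma^2=1$. Then

$$(s_1,s_2)=\Big(2,\frac{10}9\Big),\qquad(c_1,c_2)=\Big(\frac14,\frac9{100}\Big),\qquad(c_1s_1,c_2s_2)=\Big(\frac12,\frac1{10}\Big).$$

Let $R=\frac12\log\frac{20}9$, which exceeds $R_2=\frac12\log\frac95$. The water levels of $\mathbf\Sigma_Y$ and $\mathbf\Sigma_{X|Y}$ are $1$ and $\frac9{40}$. By (7) and the classical formula (9) in Appendix A,

$$G(R)=\frac12\Big(\frac14+\frac9{100}-\frac9{40}-\frac1{10}\Big)=0.0075,\qquad\Gamma(R)=\frac1{30\sqrt5}>0.0149.$$

The example also locates the step that fails in [1, App. E]. There, the formula for the optimal distortion is evaluated with the number of components compressed by CE, and the result is treated as achievable. Here this assigns distortion $\frac3{20}$ to a component of variance $\frac1{10}$, which corresponds to a negative rate.

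## IV. Conclusion

In the vector Gaussian model, the CE distortion exceeds the uncompressed estimation error by a weighted sum of water-filling distortions. Bounding the weights and the water level proves the upper bound of [1]. A transfer of rate between two components proves the lower bound of [1] when $c_1\le c_2$. When $c_1>c_2$, that bound is false near the threshold, and a transfer in the opposite direction gives a valid bound with the same exponent.

## Appendix A: Proof of Proposition 2

We use the reverse water-filling theorem [11, Th. 10.3.3], which is not needed for Th. 3 or Th. 4. For a Gaussian vector $\mathbf V$ whose covariance $\mathbf C\neq\mathbf 0$ has eigenvalues $v_l$, it states that

$$\min_{I(\mathbf V;\widehat{\mathbf V})\le R}\mathbb E\|\mathbf V-\widehat{\mathbf V}\|^2=\sum_l\min\{v_l,\theta(\mathbf C,R)\}.$$

Take $\mathbf V=\mathbf B\mathbf Y$. We have $I(\mathbf V;\widehat{\mathbf X})\le I(\mathbf Y;\widehat{\mathbf X})$, with equality when $\widehat{\mathbf X}$ is generated from $\mathbf V$ alone. Hence (4) gives, for all $R\ge0$,

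$$D_{X|Y}(R)=D_0+\frac1M\sum_{l=1}^L\min\{c_ls_l,\tau\},\qquad\tau=\theta(\mathbf\Sigma_{X|Y},R).\tag{9}$$

Under the hypotheses of the proposition, (2) shows that $s_l\le\theta$ and $c_ls_l\le\tau$ for all $l>k$. Equation (1) for the two matrices thus reads

$$\prod_{l\le k}\min\Big\{1,\frac\theta{s_l}\Big\}=2^{-2R}=\prod_{l\le k}\min\Big\{1,\frac{\tau/c_1}{s_l}\Big\}.$$

Both $\theta$ and $\tau/c_1$ lie in $(0,s_1]$, where this product is strictly increasing. So $\tau=c_1\theta$. It follows that $\min\{c_ls_l,\tau\}=c_l\min\{s_l,\theta\}$ for $l\le k$. For $l>k$, both sides equal $c_ls_l$. Thus (7) and (9) agree term by term. ∎

## Appendix B: Proof of Theorem 5

*(a)* Since $c_1>c_2$,

$$R_2(\mathbf\Sigma_{X|Y})=\frac12\log\frac{c_1s_1}{c_2s_2}>R_2,$$

where the left side is infinite if $c_2=0$. Prop. 2 with $k=1$ gives $G(R_2)=0$, whereas $\Gamma(R_2)>0$. The function $G$ is continuous by (7) and (9), and $\Gamma$ is continuous as well. The claim follows.

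*(b)* For $R>R_2$, the CE allocation has $d_1=d_2=\theta<s_2$. For any $t\in[1,s_2/\theta]$, replacing this pair by $(\theta/t,t\theta)$ gives an allocation of rate $R$. By Prop. 1,

$$MG(R)\ge\theta\,(1-1/t)(c_1-tc_2).$$

If $c_2>0$ and $\sqrt{c_1/c_2}\le s_2/\theta$, take $t=\sqrt{c_1/c_2}$, which makes the right side $\theta\Delta$. Otherwise take $t=s_2/\theta$. Then $tc_2\le\sqrt{c_1c_2}$, so $c_1-tc_2\ge\sqrt{c_1}(\sqrt{c_1}-\sqrt{c_2})\ge\Delta$. In both cases,

$$MG(R)\ge(1-\theta/s_2)\,\theta\Delta.\tag{10}$$

The first factor in (1) equals $2^{-2R_2}\theta/s_2$, and each of the others is at least $\theta/s_2$. Hence $\theta/s_2\le2^{-2(R-R_2)/L}$. Also, the $l$th factor is at most $\theta/s_l$, so $\theta\ge g\,2^{-2R/L}$ with $g=(s_1\cdots s_L)^{1/L}$. Substituting both estimates in (10) gives

$$G(R)\ge\frac g{s_L}\big(1-2^{-2(R-R_2)/L}\big)\,\Gamma(R).$$

Finally, $c_1\ne c_2$ forces $s_1>s_2\ge s_L$, so $g/s_L>1$. Both assertions of (b) follow. ∎
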